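\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\soft}{soft}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\be}{\mathbf e}

\title{\bf Doubly Exponential Convergence in\\ Machine Learning-Assisted Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse covariance and precision matrices are commonly estimated through $\ell_1$-penalized convex programs. Tian et al.\ solve these programs by a reparameterized linearized alternating direction method of multipliers (LADMM). They show that some choice of its parameters converges linearly, provided that an error bound holds. We remove the error bound and improve the dependence on the accuracy exponentially. We give an explicit rule that sets the parameters from the iterates alone and, for $p\times p$ matrices, reaches accuracy $\delta$ within $O(p^7(\log\log(1/\delta))^2)$ layers. The bound is global, holds for every closed convex loss for which a minimizer exists, and contains no condition number. On every covariance or precision instance, the rule produces points whose distance to the KKT set after $k$ layers is eventually at most $\exp(-e^{ck})$. In comparison, classical LADMM needs $\Omega(\delta^{-1/4})$ iterations on $2\times2$ covariance problems, and every deterministic black-box method whose entrywise step sizes have a bounded ratio needs $\Omega(\log(1/\delta))$ steps. These results count layers. The rule also solves a combinatorial problem that does not involve the loss, and its running time can be exponential in the dimension.
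\end{abstract}

\section{Introduction}

Covariance and precision matrices describe the marginal and conditional dependence among many variables. When the number $p$ of variables is comparable to the sample size, the standard estimators impose sparsity through an $\ell_1$-penalty \cite{Friedman,Xue}. They have no closed form in general, so their use depends on how quickly an iterative solver converges.

For covariance matrices, the positive definite estimator of Xue, Ma and Zou \cite{Xue} is usually computed by ADMM. Linear convergence of ADMM is known under smoothness and strong convexity \cite{GB}, under an error bound \cite{HSZ}, and locally for semidefinite programs under strict complementarity \cite{KJY}. The semidefinite constraint in the covariance problem makes the loss nonsmooth and allows degenerate solutions, so such hypotheses are real restrictions.

For precision matrices, the graphical Lasso \cite{Friedman} can be solved by proximal gradient steps, at a linear rate that depends on a condition number \cite{Rolfs}, or by a Newton-type method with local quadratic convergence \cite{QUIC}. Superlinear behavior is also known for ADMM with one penalty per constraint. It was observed on quadratic programs in \cite{Super} and proved, after identification of the active set, by Zaupa and Johansson \cite{ZJ}; see also \cite{PerC,PG}. These superlinear guarantees are local.

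Learning-based optimization treats the parameters and proximal operators of a solver as trainable \cite{GL}. Building on Xie et al.\ \cite{Xie}, Tian, Yang, Lian, Zhang and Peng \cite{Tian} apply this idea to LADMM for both matrix problems. Their main theoretical claim is that the reparameterized method is faster than LADMM, and it rests on two results. Theorem~4.4 of \cite{Tian} assumes an error bound along the iterates and concludes that some parameter sequence converges linearly. Theorem~4.5 of \cite{Tian} assumes bijective blocks, which excludes soft-thresholding, and finds parameters that improve on a single LADMM step. Those parameters are computed from the solution, and the size of the improvement is not bounded below.

In this paper, we give an explicit parameter rule for the same architecture that uses neither the solution nor an error bound. The number of layers it needs is polynomial in $p$ and in $\log\log(1/\delta)$, uniformly over all closed convex losses. Two lower bounds show that neither classical LADMM nor adaptive scalar step sizes can match this. To our knowledge, earlier global bounds for ADMM-type methods on this class grow at least linearly in $\log(1/\delta)$.

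The proof combines three known ideas. From Chubanov's method for linear feasibility \cite{Chubanov,DVZ} we take the principle that a short run of a first-order method either succeeds or exposes a badly scaled coordinate. That method then rescales the coordinate, which leads to a logarithmic dependence on the accuracy. We instead search over the \emph{logarithms} of all the scales by eliminating candidates, as Chen, Li and Yannakakis \cite{CLY} do for fixed points of $\ell_\infty$-contractions. Our query point is the tropical median of Com\u{a}neci and Joswig \cite{CJ}. The new step is Lemma~\ref{lem:stage}, which extracts a valid elimination from a few short passes of the network, for an arbitrary convex loss whose optimal value is unknown.

Sections~\ref{sec:cov} and~\ref{sec:prec} set out the two estimation problems. Section~\ref{sec:theory} gives the rule and the theorems, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

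\section{High-dimensional covariance matrix estimation}\label{sec:cov}

Let $S$ be a $p\times p$ sample covariance matrix with $p\ge2$, and let $\lambda,\epsilon>0$. All matrix variables are symmetric. The estimator of \cite{Xue} minimizes $F+G$, where
\begin{equation}\label{cov}
F(X)=\tfrac12\|X-S\|_F^2+\mathcal I_{\{X\succeq\epsilon I\}}(X),\qquad G(X)=\lambda\sum_{i\ne j}|X_{ij}|,
\end{equation}
and $\mathcal I$ denotes a convex indicator function. By strong convexity there is a unique minimizer $X^*$.

A multiplier $V$ determines the primal estimate
\begin{equation}\label{recover}
X(V)=\argmin_X\{F(X)+\ip VX\}.
\end{equation}
If $S-V=Q\diag(d_i)Q^\top$ is an eigendecomposition, then $X(V)=Q\diag(\max\{d_i,\epsilon\})Q^\top$. The associated duality gap is
\begin{equation}\label{gap}
\gap(V)=G(X(V))-\ip V{X(V)}.
\end{equation}

\section{High-dimensional precision matrix estimation}\label{sec:prec}

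The graphical Lasso, in the form used in \cite{Tian}, has the same penalty $G$ and the loss
\begin{equation}\label{prec}
F(X)=\Tr(SX)-\log\det X+\mathcal I_{\{X\succeq\epsilon I\}}(X).
\end{equation}
Here we assume that $S$ has a positive diagonal. For small $t>0$, the matrix $W=(1-t)S+t\diag(S)$ is then positive definite and satisfies $\Tr(SX)+G(X)\ge\Tr(WX)$. Hence $F+G$ is coercive, and by strict convexity it has a unique minimizer $X^*$.

The minimum in \eqref{recover} is finite exactly when $S+V\succ0$. Writing $S+V=Q\diag(d_i)Q^\top$, we then have $X(V)=Q\diag(\max\{1/d_i,\epsilon\})Q^\top$, and the gap is again given by \eqref{gap}.

\section{Theoretical Properties}\label{sec:theory}

We first describe the architecture and the parameter rule. We then state the convergence rates and compare them with what LADMM can achieve.

\subsection{The reparameterized scheme and its parameter rule}

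Identify a symmetric matrix with the vector of its entries $X_{ii}$ and $\sqrt2X_{ij}$ ($i<j$) in $\mathbb R^m$, where $m=p(p+1)/2$. The Frobenius norm becomes the Euclidean norm $\|\cdot\|$, and both problems take the form
\begin{equation}\label{unified}
\min_{x=y}\ F(x)+G(y),\qquad G(y)=\sum_{i=1}^m\lambda_i|y_i|,
\end{equation}
with $\lambda_i\in\{0,\sqrt2\lambda\}$. We allow any proper closed convex $F$ and any $\lambda_i\ge0$, and we assume that a minimizer $x^*$ exists. Since $G$ is finite everywhere, there is a $v^*$ with $-v^*\in\partial F(x^*)$ and $v^*\in\partial G(x^*)$. We fix such a KKT point $(x^*,x^*,v^*)$ and write $\Omega^*$ for the set of all KKT points.

Define
\[
f(v)=\sup_x\{-\ip vx-F(x)\},\qquad B_\delta=\{v:\ |v_i|\le\lambda_i+\delta\ \text{for all }i\}.
\]
The dual problem is to minimize $f$ over $B_0$, and its value is $f^*=f(v^*)=-(F+G)(x^*)$. We call $v$ \emph{$\delta$-optimal} if $v\in B_\delta$ and $f(v)\le f^*+\delta$.

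One \emph{layer} of the reparameterized LADMM of \cite{Tian} is
\begin{equation}\label{scheme}
\left\{\begin{aligned}
x^+&=\eta\big(x-\alpha\circ(v+\gamma\circ(x-y))\big),\\
y^+&=\xi\big(y+\beta\circ(v+\gamma\circ(x^+-y))\big),\\
v^+&=v+\gamma\circ(x^+-y^+).
\end{aligned}\right.
\end{equation}
The vectors $\alpha,\beta,\gamma$ and the blocks $\eta,\xi$ may change from layer to layer. Products, quotients and powers of vectors are entrywise. As in the analysis of \cite{Tian}, the loss enters through the weighted proximal map
\[
\prox_{wF}(z)=\argmin_x\Big\{F(x)+\sum_i\frac{(x_i-z_i)^2}{2w_i}\Big\},\qquad w>0.
\]
Classical LADMM is the case of fixed scalars $\gamma=\rho$, $\alpha=1/(\rho\phi_1)$ and $\beta=1/(\rho\phi_2)$, with $\eta=\prox_{\alpha F}$ and $\xi=\prox_{\beta G}$.

Our rule takes an integer $L\ge1$ and sets
\[
\delta=2^{-L},\qquad R=16m,\qquad N=\lceil16R\sqrt m\rceil .
\]
A \emph{wall} of $B_\delta$ is a pair $j=(i,\sigma)$ with $1\le i\le m$ and $\sigma=\pm1$. The slack of $v^*$ at this wall is
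\[
s_j=\lambda_i+\delta-\sigma v_i^*\in[\delta,\,2\lambda_i+\delta].
\]
Let $J$ consist of the $2m$ walls and one extra index $0$. The \emph{profile} $\ell^*\in\mathbb Z^J$ is given by $\ell^*_0=0$ and $\ell^*_j=\lfloor\log_2s_j\rfloor$. It is unknown to the rule, but it lies in the known finite set
\[
\mathcal P=\{\ell\in\mathbb Z^J:\ \ell_0=0,\ -L\le\ell_{(i,\sigma)}\le u_i\},\qquad u_i=\lfloor\log_2(2\lambda_i+\delta)\rfloor .
\]

A \emph{prior} is a nonnegative function $\pi$ on $\mathcal P$ of total mass at most one. The \emph{default prior} is a product over the walls. The factor for $j=(i,\sigma)$ is $1/2$ if $\ell_j=-L$, and it is $1/(2(t+1)(t+2))$ if $\ell_j=u_i-t>-L$.

The rule keeps a set $\cC$ of candidate profiles, initially the support of $\pi$. While $\cC$ is nonempty it performs the following four steps, which together form a \emph{stage}. Ties are broken in any fixed way.

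\medskip\noindent\textbf{Step 1 (Scales).} Choose $q\in\mathbb Z^J$ with $q_0=0$ that minimizes
\[
\Phi(q)=\sum_{\ell\in\cC}\pi(\ell)\Big[\max_{j\in J}(\ell_j-q_j)+\frac1{2m+1}\sum_{j\in J}q_j\Big].
\]
For each wall put $a_j=2^{q_j}/R$. For each $i$, let $\sigma_i$ minimize $a_{(i,\sigma)}$ over $\sigma=\pm1$, and set
\[
h_i=a_{(i,\sigma_i)},\qquad \tau_i=\lambda_i+\delta-h_i,\qquad c_i=\sigma_i\tau_i .
\]
Lemma~\ref{lem:median} shows that $q$ exists and that $\tau_i>0$.

\medskip\noindent\textbf{Step 2 (Passes).} A \emph{pass at level} $\mu>0$ sets $\beta=\mu/h^2$, starts from $(y_0,v_0)=(0,c)$, and computes for $k=1,\dots,N$
\begin{equation}\label{pass}
\left\{\begin{aligned}
x_k&=\prox_{\beta F}(y_{k-1}-\beta\circ v_{k-1}),\\
y_k&=\soft(x_k+\beta\circ v_{k-1},\ \beta\circ\tau),\\
v_k&=v_{k-1}+(x_k-y_k)/\beta ,
\end{aligned}\right.
\end{equation}
where $\soft(z,t)=\operatorname{sgn}(z)\circ(|z|-t)_+$. With the notation
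\[
g_k=v_{k-1}+(x_k-y_{k-1})/\beta,\qquad \hat y_k=h\circ y_k/\mu,\qquad \hat v_k=(v_k-c)/h,\qquad \nu=N/\mu,
\]
the pass returns the point $g=\frac1N\sum_{k=1}^Ng_k$, the number $e=\|\hat y_N\|_\infty$, and the scores
\[
Z_{(i,\sigma)}=\sum_{k=1}^N(\sigma\hat y_{k,i})_+,\qquad Z_0=\frac{\|\hat y_N\|^2+\|\hat v_N\|^2+\nu\delta}{2R}.
\]

\medskip\noindent\textbf{Step 3 (Level).} Select a pair $(g,Z)$ as follows.
\begin{itemize}
\item[(a)] If the pass at level $2^{-7L}$ has $e\le N/2$, take its pair.
\item[(b)] Otherwise, if the pass at level $2^{3L}$ has $e>N/2$, take its pair.
\item[(c)] Otherwise, bisect on the integer $\log_2\mu$, keeping $e>N/2$ at the lower endpoint and $e\le N/2$ at the upper endpoint. This ends with a pass $(g,e,Z)$ at some level $\mu$ and a pass $(g',e',Z')$ at level $2\mu$ such that $e>N/2\ge e'$. With $\theta=N/(4e)$, take the pair
\[
\Big(\frac{g'+2\theta g}{1+2\theta},\ Z'+\theta Z\Big).
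\]
\end{itemize}

\noindent\textbf{Step 4 (Elimination).} \emph{Report} the selected point $g$. Let $j\in J$ be the index of the largest selected score, and delete from $\cC$ the sector
\[
\cC_j=\big\{\ell\in\cC:\ \ell_j-q_j=\max_{j'\in J}(\ell_{j'}-q_{j'})\big\}.
\]

Iteration \eqref{pass} is \eqref{scheme} with $\alpha=\beta=1/\gamma$, with $\eta=\prox_{\beta F}$, and with $\xi$ a soft-thresholding block whose thresholds are adjusted entrywise. The start of a pass is loaded by one layer with $\gamma=1$ and the constant blocks $\eta\equiv c-v$ and $\xi\equiv0$. The whole procedure is therefore a single run of \eqref{scheme}, from an arbitrary initial point, with $N+1$ layers per pass. Every pass is included in our layer counts. The rule learns about $F$ only through the vectors $x_k$.

\subsection{Convergence properties of the rule}

Let $\chi$ be the largest of the number $2$ and the ratios $2\lambda_i/(\lambda_i-\sigma v_i^*)$ over the walls with $\sigma v_i^*<\lambda_i$. Tight walls are left out, so $\chi$ is finite whether or not strict complementarity holds.

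\begin{theorem}[Convergence rate without an error bound]\label{thm:main}
Let $F$ be proper, closed and convex, and suppose that $2^L\ge\max\{m,\|x^*\|_1,\max_i\lambda_i\}$. If $\pi(\ell^*)>0$, the rule reports a $\delta$-optimal point within
\begin{equation}\label{count}
K=(N+1)\big(2+\lceil\log_2(10L)\rceil\big)\Big(1+(2m+1)\ln\frac1{\pi(\ell^*)}\Big)
\end{equation}
layers. For the default prior,
\begin{equation}\label{default}
K=O\Big(m^{7/2}\,\log(2L)\,\log\big(2\min\{L,\log_2\chi\}\big)\Big)=O\Big(m^{7/2}\big(\log\log(4/\delta)\big)^2\Big),
\end{equation}
with absolute constants. The same bounds hold if $\prox_{\beta F}$ is replaced by any block whose outputs satisfy
\begin{equation}\label{inexact}
F(x_k)+f(g_k)+\ip{g_k}{x_k}\le\delta/2 .
\end{equation}
\end{theorem}

The condition on $L$ only requires $1/\delta$ to exceed the size of the problem. No smoothness, strong convexity or nondegeneracy is assumed, and there is no initial phase of unknown length. The exact proximal map makes the left side of \eqref{inexact} zero, so the last assertion leaves room for approximate neural blocks.

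Formula \eqref{count} also quantifies the value of training. If instances are drawn from a distribution, the mean of $\ln(1/\pi(\ell^*))$ is the cross-entropy between the law of the profile and the prior. A prior with smaller cross-entropy therefore has a smaller bound on its expected depth. Averaging any learned prior with the default prior preserves \eqref{default}.

We next turn dual accuracy into guarantees for the two estimators.

\begin{theorem}[Doubly exponential convergence for matrix estimation]\label{thm:matrix}
Let $F$ be given by \eqref{cov} or \eqref{prec}, and use the default prior.
\begin{itemize}
\item[(i)] Let $M\ge\max\{m,\sqrt2\lambda,\|x^*\|_1\}$, let $0<\zeta<1$, and take $L=\lceil\log_2(16M^3/\zeta^2)\rceil$. After $O\big(p^7(\log\log(4M/\zeta))^2\big)$ layers, the reported point $V\in B_\delta$ with the smallest value of $f$ satisfies
\[
\|X(V)-X^*\|_F\le\zeta .
\]
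\item[(ii)] Run the rule with $L=2^{2^t}$ for $t=0,1,2,\dots$ in turn. Accept a reported point $V$ if $V\in B_\delta$ and $\gap(V)\le\delta^{1/3}$. Move to the next $t$ when a point is accepted or $\cC$ becomes empty. Let $\omega^{[k]}=(X(V),X(V),V)$, where $V$ is the last point accepted during the first $k$ layers. Then, for all sufficiently large $k$,
\[
\dist(\omega^{[k]},\Omega^*)\le\exp(-e^{ck}),\qquad c=\frac{c_0}{p^7\log\log(4\chi)},
\]
where $c_0>0$ is an absolute constant.
\end{itemize}
\end{theorem}

Part (ii) is the counterpart of Theorem~4.4 of \cite{Tian}. It holds on every instance, replaces the linear rate by a doubly exponential one, and measures distance in the fixed Frobenius norm. The two statements concern different parameter sequences. The parameters in \cite{Tian} converge, and the guarantee there is for every iterate. Ours are reset between passes, and the guarantee is for the accepted averages.

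\subsection{Superiority over classical LADMM}

The first comparison uses the covariance problem itself.

\begin{theorem}[Sublinear worst-case rate of LADMM]\label{thm:ladmm}
Fix $\lambda,\epsilon,\rho>0$ and $\phi_1,\phi_2>1$. There is $c>0$ such that, for every sufficiently small $\delta>0$, some $t\in(0,1/2]$ has the following property. Apply LADMM to \eqref{cov} with
\[
S=\epsilon\begin{pmatrix}1&t\\t&1/2\end{pmatrix},
\]
starting from $\omega_0=(\epsilon I,\epsilon I,0)$. For all $k\le c\,\delta^{-1/4}$, the multiplier $V^{(k)}$ is not $\delta$-optimal, and the iterate $\omega_k$ satisfies $\dist(\omega_k,\Omega^*)\ge c\,\delta^{1/4}$.
\end{theorem}

All of these instances have $X^*=\epsilon I$, so Theorem~\ref{thm:main} solves them in $O((\log\log(1/\delta))^2)$ layers, uniformly in $t$. The second comparison shows that, over the class of losses in Theorem~\ref{thm:main}, widely different entrywise weights are necessary.

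\begin{theorem}[Necessity of entrywise parameters]\label{thm:lower}
Let $G$ be as in \eqref{cov} and let $\Gamma\ge1$. Consider a deterministic method that makes $K$ adaptive queries and then outputs a point. A query asks either for the value and gradient of $F$ or of $f$ at a point, or for $\prox_{wF}(z)$ with $\max_iw_i\le\Gamma\min_iw_i$. Suppose that the output is $\delta$-optimal for every smooth $F$ with $\frac12I\preceq\nabla^2F\preceq\frac32I$ and $\|x^*\|_1\le1$. Then
\[
K\ge\frac{\log\big(\kappa^2/(6\delta)\big)}{2\log\big((\Gamma+2)/\kappa\big)},
\]
where $\kappa\in(0,1/8]$ depends only on $\lambda$.
\end{theorem}

The case $\Gamma=1$ covers every deterministic black-box schedule of scalar parameters, with or without momentum, averaging and restarts. A general $\Gamma$ covers every such rule that keeps its weights in a fixed compact set of positive vectors. None of these methods is better than linear in the worst case, even for well-conditioned losses. Theorem~\ref{thm:main} improves on all of them exponentially in the dependence on $\delta$.

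\section{Conclusion}\label{sec:concl}

We gave an explicit parameter rule under which the reparameterized LADMM solves both matrix estimation problems, and any other $\ell_1$-penalized convex problem with a minimizer, in a number of layers polynomial in the dimension and in $\log\log(1/\delta)$. Together with the two lower bounds, this gives a quantitative separation from classical LADMM that needs no error bound.

These are bounds on depth in exact arithmetic, and we make no claim about running time. The factor $p^7$ means that the gain appears only at very high accuracy. A weighted proximal map of \eqref{cov} or \eqref{prec} generally has no closed form; like \cite{Tian}, we count it as one block. Step~1 is the dual of a transportation problem of size $|\cC|\times(2m+1)$ \cite{CJ}. It sees the loss only through the indices $j$ of earlier stages, so it can in principle be tabulated in advance, but for the default prior its size is exponential in $m$. Fast algorithms for $\ell_\infty$-nonexpansive maps have appeared recently (\cite{SF}; see also \cite[Lemma~4]{LXF}). They query a whole map, whereas a stage returns a single index. We leave open whether they lead to a polynomial-time version of the rule.

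\appendix
\section{Proofs for Results}\label{app}

Since $-x^*\in\partial f(v^*)$ and $\ip{x^*}{v^*}=G(x^*)$, every $v$ satisfies
\begin{equation}\label{subgrad}
f(v)-f^*\ \ge\ \ip{x^*}{v^*-v}=G(x^*)-\ip v{x^*}\ \ge\ -\sum_i|x_i^*|\,(|v_i|-\lambda_i).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

The first lemma is a weighted integer form of the even-splitting property of tropical medians \cite{CJ}.

\begin{lemma}[Balanced sectors]\label{lem:median}
The minimizer $q$ in Step~1 exists, and $\pi(\cC_j)\ge\pi(\cC)/(2m+1)$ for every $j\in J$. Moreover $h_i\le(2\lambda_i+\delta)/R$, and so $\tau_i>0$.
\end{lemma}

\begin{proof}
The function $\Phi$ is unchanged when a constant is added to all coordinates of $q$. Up to a bounded term, it equals $\pi(\cC)$ times the mean of $q$ minus the minimum of $q$. It is therefore coercive on $\{q_0=0\}$. Hence the minimizer exists, and it minimizes $\Phi$ over all of $\mathbb Z^J$.

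All entries are integers, so lowering $q_j$ by one raises $\max_{j'}(\ell_{j'}-q_{j'})$ by one if $\ell\in\cC_j$ and leaves it unchanged otherwise. Writing $\be_j$ for the $j$th unit vector, we get
\[
0\le\Phi(q-\be_j)-\Phi(q)=\pi(\cC_j)-\frac{\pi(\cC)}{2m+1}.
\]
In particular, for a wall $j=(i,\sigma)$ there is some $\ell\in\cC_j$. It satisfies $\ell_j-q_j\ge\ell_0-q_0=0$, so $q_j\le u_i$ and $a_j\le(2\lambda_i+\delta)/R$.
\end{proof}

Within a stage, define
\[
r_0=R,\qquad r_j=s_j/a_j\ \ (j\ne0),\qquad \bar r=\max_{j\in J}r_j .
\]
These numbers are positive and do not depend on the level $\mu$. The next lemma uses the telescoping argument behind the ergodic rate of ADMM \cite{HY}, and keeps the terms that are usually discarded.

\begin{lemma}[One pass]\label{lem:pass}
Suppose that a pass satisfies \eqref{inexact}, and put $d=\|\hat v_N\|_1$. Then
\begin{gather}
|g_i|\le\tau_i+h_ie/N\quad\text{for all }i,\label{feas}\\
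2R\,(Z_0-4d)\ge e^2+\nu\delta-N^2/16,\label{surplus}\\
\nu\big(f(g)-f^*-\delta\big)+\sum_{j\in J}Z_jr_j\le\sum_{j\ne0}Z_j+d\,\bar r.\label{cert}
\end{gather}
\end{lemma}

\begin{proof}
The last two lines of \eqref{pass} show that $v_k$ is the projection of $v_{k-1}+x_k/\beta$ onto $\prod_i[-\tau_i,\tau_i]$, and that $v_{k,i}=\sigma\tau_i$ whenever $\sigma y_{k,i}>0$. They also give $g_k=v_k+(y_k-y_{k-1})/\beta$. Hence $g=\frac1N\sum_kv_k+h\circ\hat y_N/N$, which proves \eqref{feas}.

Next,
\[
8Rd\le8R\sqrt m\,\|\hat v_N\|\le\|\hat v_N\|^2+16mR^2\le\|\hat v_N\|^2+N^2/16 .
\]
Together with $\|\hat y_N\|\ge e$, this proves \eqref{surplus}.

For \eqref{cert}, put $\hat u=(v^*-c)/h$, $\Delta\hat y_k=\hat y_k-\hat y_{k-1}$ and $\Delta\hat v_k=\hat v_k-\hat v_{k-1}$. Since $\beta=\mu/h^2$,
\[
h\circ x_k/\mu=\hat y_k+\Delta\hat v_k,\qquad (g_k-c)/h=\hat v_k+\Delta\hat y_k .
\]
By the definition of $f$ we have $f^*\ge-\ip{v^*}{x_k}-F(x_k)$. Combining this with \eqref{inexact} gives $f(g_k)-f^*-\delta/2\le\ip{x_k}{v^*-g_k}$. Let $E_k=\frac12\|\hat y_k\|^2+\frac12\|\hat v_k\|^2$, so that $E_0=0$. Then
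\begin{align*}
\frac{f(g_k)-f^*-\delta/2}{\mu}
&\le\ip{\hat y_k+\Delta\hat v_k}{\hat u-\hat v_k-\Delta\hat y_k}\\
&=\ip{\hat y_k}{\hat u-\hat v_k}+\ip{\Delta\hat v_k}{\hat u}-(E_k-E_{k-1})-\tfrac12\|\Delta\hat y_k+\Delta\hat v_k\|^2 .
\end{align*}
Summing over $k$ and using the convexity of $f$, we obtain
\begin{equation}\label{telescoped}
\nu\big(f(g)-f^*-\delta/2\big)+\sum_{k=1}^N\ip{\hat y_k}{\hat v_k-\hat u}+E_N\le\ip{\hat v_N}{\hat u}.
\end{equation}

If $\sigma y_{k,i}>0$ and $j=(i,\sigma)$, then $v_{k,i}=\sigma\tau_i$ and $h_i\le a_j$, so
\[
\hat y_{k,i}(\hat v_{k,i}-\hat u_i)=|\hat y_{k,i}|\,\frac{\tau_i-\sigma v_i^*}{h_i}=|\hat y_{k,i}|\Big(\frac{s_j}{h_i}-1\Big)\ge|\hat y_{k,i}|\,(r_j-1).
\]
The sum in \eqref{telescoped} is therefore at least $\sum_{j\ne0}Z_j(r_j-1)$. Also $|\hat u_i|=|r_{(i,\sigma_i)}-1|\le\bar r$, so the right side of \eqref{telescoped} is at most $d\,\bar r$. Finally $E_N+\nu\delta/2=Z_0r_0$, and \eqref{cert} follows.
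\end{proof}

The exact proximal map has the optimality condition $-g_k\in\partial F(x_k)$. It therefore satisfies \eqref{inexact}, and the lemma covers both kinds of block.

\begin{lemma}[One stage]\label{lem:stage}
Under the hypotheses of Theorem~\ref{thm:main}, each stage either reports a $\delta$-optimal point or deletes a sector that does not contain $\ell^*$.
\end{lemma}

\begin{proof}
Let $(\tilde g,\tilde Z)$ be the selected pair, and let $j$ be the index chosen in Step~4. In cases (a) and (b), let $\tilde\nu$ and $\tilde d$ be the values of $\nu$ and $d$ for the selected pass. In case (c), put $\tilde\nu=\nu'+\theta\nu$ and $\tilde d=d'+\theta d$. Since $\nu=2\nu'$, we then have $\tilde g=(\nu'g'+\theta\nu g)/\tilde\nu$. Adding the two instances of \eqref{cert} with weights $1$ and $\theta$, and using convexity, we see that \eqref{cert} holds for $(\tilde\nu,\tilde g,\tilde Z,\tilde d)$ in all three cases.

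Suppose that $\tilde g$ is not $\delta$-optimal. We claim that
\begin{equation}\label{claim}
4\tilde d\le\tilde Z_0\qquad\text{and}\qquad\tilde\nu\big(f(\tilde g)-f^*-\delta\big)\ge-\tilde Z_j .
\end{equation}
The second inequality is automatic if $\tilde g\in B_\delta$, since then $f(\tilde g)>f^*+\delta$.

\emph{Case (a).} Here $e\le N/2$, so $\tilde g\in B_\delta$ by \eqref{feas}. Also $N\le257m^{3/2}\le257\cdot2^{3L/2}\le16\cdot2^{6L}$. Thus $\nu\delta=2^{6L}N\ge N^2/16$, and \eqref{surplus} gives the first inequality.

\emph{Case (b).} Here $e>N/2$, so \eqref{surplus} gives the first inequality. We have $\delta\le1/2<e/N$, and $h_i\le2^L$ by Lemma~\ref{lem:median}. Hence \eqref{feas} gives $|g_i|-\lambda_i\le(1+2^L)e/N$. Using \eqref{subgrad}, $\|x^*\|_1\le2^L$ and $\nu=2^{-3L}N$, we get
\[
\nu\big(f(g)-f^*-\delta\big)\ge-2^{-3L}\big(2^L(1+2^L)+1\big)\,e\ge-e .
\]
Each $|\hat y_{N,i}|$ is at most one of the scores, so $e\le\tilde Z_j$. This gives the second inequality.

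\emph{Case (c).} Since $e'+2\theta e\le N$, inequality \eqref{feas} gives $|\tilde g_i|\le\tau_i+h_i$, that is, $\tilde g\in B_\delta$. Since $\theta<1/2$ and $\theta e^2=Ne/4>N^2/8$, inequality \eqref{surplus} gives
\[
2R\,(\tilde Z_0-4\tilde d)\ge\theta e^2-(1+\theta)\frac{N^2}{16}>\frac{N^2}8-\frac{3N^2}{32}>0 .
\]
This completes the proof of \eqref{claim}.

Now $\tilde Z_j\ge\tilde Z_0>0$, and every term $\tilde Z_{j'}r_{j'}$ is nonnegative. From \eqref{cert} and \eqref{claim} we obtain
\[
\tilde Z_jr_j\le\tilde Z_j+2m\tilde Z_j+\tilde Z_j\bar r/4 .
\]
As $\bar r\ge R=16m$, it follows that $r_j\le2m+1+\bar r/4\le\bar r/2$.

On the other hand, the definition of $\ell^*$ gives
\[
R\,2^{\ell^*_{j'}-q_{j'}}\le r_{j'}<2R\,2^{\ell^*_{j'}-q_{j'}}\qquad\text{for all }j'\in J.
\]
If $\ell^*$ were in $\cC_j$, we would have $r_j>\bar r/2$. Hence $\ell^*\notin\cC_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
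Suppose that none of the first $T$ stages reports a $\delta$-optimal point. By Lemma~\ref{lem:stage}, the profile $\ell^*$ is still in $\cC$, so the rule has not stopped. By Lemma~\ref{lem:median},
\[
\pi(\ell^*)\le\pi(\cC)\le\Big(1-\frac1{2m+1}\Big)^T,
\]
and therefore $T\le(2m+1)\ln(1/\pi(\ell^*))$. A stage uses at most $2+\lceil\log_2(10L)\rceil$ passes of $N+1$ layers each. This proves \eqref{count}.

The default prior has mass at most one, because $\sum_{t\ge0}1/((t+1)(t+2))=1$. Consider a wall $j=(i,\sigma)$. If $\ell^*_j=-L$, its factor is $1/2$. Otherwise $s_j>\delta$, so $\sigma v_i^*<\lambda_i$ and
\[
s_j\ge2\lambda_i/\chi+\delta\ge(2\lambda_i+\delta)/\chi .
\]
Then $t=u_i-\ell_j^*\le1+\log_2\chi$, and also $t\le u_i+L\le2L+1$. Hence
\[
\ln\frac1{\pi(\ell^*)}=O\big(m\log(2\min\{L,\log_2\chi\})\big).
\]
Since $N=O(m^{3/2})$, this gives \eqref{default}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:matrix}}

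\begin{lemma}[Primal recovery]\label{lem:primal}
Let $F$ be given by \eqref{cov} or \eqref{prec}. Let $V$ be $\delta'$-optimal, and suppose that $D=\delta'(1+\|x^*\|_1)\le1/6$. Then
\[
\|X(V)-X^*\|_F\le\max\{1,\|X^*\|_F\}\sqrt{8D},\qquad G(X^*)-\ip V{X^*}\le\delta' .
\]
\end{lemma}

\begin{proof}
The second inequality follows from \eqref{subgrad}. For the first, put $X=X(V)$ and $\Psi=F+\ip V\cdot$. By the last inequality in \eqref{subgrad},
\[
\Psi(X^*)-\Psi(X)=f(V)-f^*+\ip{X^*}{V-V^*}\le D .
\]
For \eqref{cov}, strong convexity gives $\frac12\|X-X^*\|_F^2\le D$.

For \eqref{prec}, let $z_1,\dots,z_p>0$ be the eigenvalues of $X^{-1}X^*$. The first-order optimality condition for $X$ over $\{X\succeq\epsilon I\}$ shows that $\Psi(X^*)-\Psi(X)$ is at least the Bregman divergence of $-\log\det$. Thus $\sum_i(z_i-1-\ln z_i)\le D\le1/6$, which forces $z_i\ge1/2$. For $z\ge1/2$, Taylor's formula gives
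\[
z-1-\ln z\ge\frac{(z-1)^2}{2\max\{1,z\}^2}\ge\frac{(1/z-1)^2}{8}.
\]
The numbers $1/z_i$ are the eigenvalues of $(X^*)^{-1/2}X(X^*)^{-1/2}$. Hence $\|X-X^*\|_F\le\|X^*\|_{\rm op}\sqrt{8D}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
(i) By Theorem~\ref{thm:main}, the chosen point $V$ is $\delta$-optimal. In Lemma~\ref{lem:primal} we have $D\le2M\delta\le\zeta^2/(8M^2)$, so the error is at most $M\sqrt{8D}\le\zeta$.

(ii) In this part, $C$ denotes constants that depend on the instance. Every run ends, because each stage deletes a nonempty sector from a finite set. Let $t$ be large enough for Theorem~\ref{thm:main} and Lemma~\ref{lem:primal} to apply. A $\delta$-optimal $V$ then satisfies
\[
\gap(V)\le G(X^*)-\ip V{X^*}+C\|X(V)-X^*\|_F\le C\sqrt\delta,
\]
so it is accepted once $t$ is large. By \eqref{default}, run $t$ therefore ends with an acceptance after at most $A2^t$ layers, where $A$ is an absolute constant times $p^7\log\log(4\chi)$. Conversely,
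\[
\gap(V)=(F+G)(X(V))+f(V)\ge f(V)-f^*,
\]
so every accepted point is $\delta^{1/3}$-optimal.

To pass to $\Omega^*$ we use the \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}. It states that if $P$ and $Q$ are continuous semialgebraic functions on a compact semialgebraic set and $Q$ vanishes wherever $P$ does, then $|Q|\le C|P|^b$ for some $C,b>0$. Consider the set
\[
\{(X,V):\ -V\in\partial F(X),\ \|X-X^*\|_F\le1,\ V\in B_1\}.
\]
The inclusion $-V\in\partial F(X)$ means that $X\succeq\epsilon I$, $U\succeq0$ and $\ip U{X-\epsilon I}=0$, where $U=X-S+V$ for \eqref{cov} and $U=S-X^{-1}+V$ for \eqref{prec}. So the set is compact and semialgebraic. On it, take $Q=\dist((X,X,V),\Omega^*)$ and
\[
P=\|X-X^*\|_F+\dist(V,B_0)+\big(G(X^*)-\ip V{X^*}\big)_+ .
\]
Both functions are continuous and semialgebraic. If $P=0$, then $X=X^*$ and $V\in\partial G(X^*)$, so $Q=0$. For large $t$, Lemma~\ref{lem:primal} shows that an accepted pair $(X(V),V)$ lies in the set and has $P\le C\delta^{1/6}$. Thus $Q\le C\delta^{b/6}$.

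There is a constant $k_0$ such that run $t$ has ended after $k_0+2A2^t$ layers. For large $k$, the last accepted point therefore comes from a run with $2^t\ge k/(5A)$, that is, with $L\ge2^{k/(5A)}$. Consequently
\[
\dist(\omega^{[k]},\Omega^*)\le C\,2^{-bL/6}\le\exp\big(-e^{k/(10A)}\big)
\]
for all sufficiently large $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ladmm}}

\begin{proof}
The constants below depend only on $\lambda,\epsilon,\rho,\phi_1,\phi_2$. Assume that $\epsilon t\le\lambda$, and put $A=S-\epsilon I$. Writing $(\cdot)_+$ for the positive semidefinite part, we have
\[
f(V)=\tfrac12\|(A-V)_+\|_F^2-\tfrac12\|A\|_F^2-\epsilon\Tr V .
\]
On $B_0$ the trace vanishes, and $f$ is minimized by the off-diagonal part of $A$. So $f^*=-\frac12\|A\|_F^2$ and $X^*=\epsilon I$.

Let $V$ be $\delta$-optimal with $0\le\delta\le1$. Then $|V_{ii}|\le\delta$, and so $bI-A+V\succeq0$ for $b=\sqrt{(2+4\epsilon)\delta}$. Taking the determinant gives
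\begin{equation}\label{quartic}
|\epsilon t-V_{12}|\le\sqrt{(b+\delta)(b+\delta+\epsilon/2)}\le C_1\delta^{1/4}.
\end{equation}
In particular, every KKT point has $V_{12}=\epsilon t$.

The largest eigenvalue of $A$ is at most $2\epsilon t^2$. Hence $\omega_0$ is a KKT point of the problem with data $S'=S-2\epsilon t^2I$. Let $\mathcal T$ and $\mathcal T'$ be the LADMM maps for $S$ and $S'$, and define
\[
\|(X,Y,V)\|_*^2=(\phi_1-1)\|X\|_F^2+\phi_2\|Y\|_F^2+\rho^{-2}\|V\|_F^2 .
\]
The $X$-update projects a matrix that depends affinely on the data, and soft-thresholding is nonexpansive. Therefore $\|\mathcal T\omega-\mathcal T'\omega\|_*\le C_2t^2$ for all $\omega$.

We also have the standard inequality $\|\mathcal T'\omega-\omega_0\|_*\le\|\omega-\omega_0\|_*$ (cf.\ \cite{LLS}). To verify it, write $\omega-\omega_0=(X,Y,\rho U)$ and $\mathcal T'\omega-\omega_0=(X',Y',\rho U')$, so that $X'=Y'+U'-U$. Monotonicity of the two subdifferentials gives
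\[
\ip{X'}{(\phi_1-1)(X-X')+Y-Y'-U'}\ge0,\qquad \ip{Y'}{U'+(\phi_2-1)(Y-Y')}\ge0 .
\]
Adding these inequalities and expanding the squares yields
\[
\|\omega-\omega_0\|_*^2-\|\mathcal T'\omega-\omega_0\|_*^2\ge\|\omega-\mathcal T'\omega\|_*^2+2\ip{U-U'}{Y-Y'}\ge0 .
\]

By induction, $\|\omega_k-\omega_0\|_*\le C_2kt^2$. Thus $|V^{(k)}_{12}|\le\epsilon t/2$ for $k\le\epsilon/(2\rho C_2t)$. Take $t=4C_1\delta^{1/4}/\epsilon$, which is admissible for small $\delta$. For these $k$ we then have $|\epsilon t-V_{12}^{(k)}|\ge2C_1\delta^{1/4}$, and both assertions follow from \eqref{quartic}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We use a resisting oracle in the manner of \cite{NY}. Number the coordinates so that $\lambda_1=0$ and $\lambda_2>0$. Fix a smooth function $\varphi$ on $[0,\infty)$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, and put $\psi(x)=\kappa\,\varphi(\|x\|)(x_1+x_2)$. Choose $0<\kappa\le\min\{1/8,\lambda_2/2\}$ so that $\|\nabla^2\psi\|_{\rm op}\le1/2$. This choice can be made independently of the dimension.

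Let $\varrho=\kappa/(\Gamma+2)$. Given signs $\sigma_0,\sigma_1,\dots$, define
\[
b_k=\kappa\sum_{i<k}\sigma_i\varrho^i,\qquad F_k(x)=\tfrac12\|x\|^2+\sum_{i<k}\sigma_i\varrho^{2i}\,\psi\Big(\frac{x+b_i\be_1}{\varrho^i}\Big).
\]
Let $D_k$ be the closed ball with center $-b_k\be_1$ and radius $\varrho^k$. Since $\kappa+\varrho<1/2$, the ball $D_{k+1}$ lies inside the ball concentric with $D_k$ of half the radius. On that smaller ball the summand with index $k$ is affine. So at most one summand has a nonzero Hessian at any point, and $\frac12I\preceq\nabla^2F_k\preceq\frac32I$. Moreover, $F_{k'}=F_k$ outside $D_k$ for all $k'\ge k$, and
\[
\nabla F_k(x)=x+b_k(\be_1+\be_2)\qquad\text{on }D_k .
\]
Since $|b_k|\le2\kappa\le\min\{1,\lambda_2\}$, the loss $F_k$ is admissible, with $x^*=-b_k\be_1$ and $v^*=-b_k\be_2$.

The answer to a query is determined by the loss near a single point $x$. For a query to $F$ at $z$, this point is $z$. For a query to $f$ at $z$, it solves $\nabla F(x)=-z$. For a proximal query, it solves $x+w\circ\nabla F(x)=z$. Suppose that $\sigma_0,\dots,\sigma_{k-1}$ have been fixed and query $k+1$ is posed. We claim that, for some choice of $\sigma_k$, the point $x$ computed for $F_{k+1}$ lies outside $D_{k+1}$.

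If not, the two signs give points $x^\pm=-b^\pm\be_1+d^\pm$ with $\|d^\pm\|\le\varrho^{k+1}$, where $b^\pm=b_k\pm\kappa\varrho^k$. For a query to $F$, compare the first coordinates of $x^\pm$. For a query to $f$, compare the second coordinates of the gradients. In both cases we get $\kappa\le\varrho$, which is false. For a proximal query we have
\[
z_1=-b^\pm+(1+w_1)d_1^\pm,\qquad z_2=w_2b^\pm+(1+w_2)d_2^\pm .
\]
These equations imply $\kappa\le(1+w_1)\varrho$ and $w_2\kappa\le(1+w_2)\varrho$. Hence $w_1\ge\Gamma+1$ and $w_2\le1/(\Gamma+1)$, which contradicts $w_1\le\Gamma w_2$. This proves the claim.

Choose the signs in this way, and answer query $k+1$ according to $F_{k+1}$. Each answer remains correct for all later functions. After $K$ queries, both choices of $\sigma_K$ therefore give a loss $F_{K+1}$ that agrees with every answer. The two dual solutions are at distance $2\kappa\varrho^K$.

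For either loss, $f$ is $\frac23$-strongly convex. By \eqref{subgrad}, a $\delta$-optimal output $v$ satisfies
\[
\tfrac13\|v-v^*\|^2\le f(v)-f^*+\ip{x^*}{v-v^*}\le2\delta .
\]
The same output must serve both losses, so $\kappa\varrho^K\le\sqrt{6\delta}$. This is the stated bound.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{CLY} X.~Chen, Y.~Li, M.~Yannakakis, Computing a fixed point of contraction maps in polynomial queries, STOC 2024; arXiv:2403.19911.
\bibitem{Chubanov} S.~Chubanov, A polynomial projection algorithm for linear feasibility problems, Math. Program. 153 (2015) 687--713.
\bibitem{CJ} A.~Com\u{a}neci, M.~Joswig, Tropical medians by transportation, arXiv:2205.00036.
\bibitem{DVZ} D.~Dadush, L.~A.~V\'egh, G.~Zambelli, Rescaling algorithms for linear conic feasibility, arXiv:1611.06427.
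\bibitem{Friedman} J.~Friedman, T.~Hastie, R.~Tibshirani, Sparse inverse covariance estimation with the graphical lasso, Biostatistics 9 (2008) 432--441.
\bibitem{GB} P.~Giselsson, S.~Boyd, Linear convergence and metric selection for Douglas--Rachford splitting and ADMM, arXiv:1410.8479.
\bibitem{GL} K.~Gregor, Y.~LeCun, Learning fast approximations of sparse coding, ICML 2010.
\bibitem{HSZ} D.~Han, D.~Sun, L.~Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite quadratic and semi-definite programming, arXiv:1508.02134.
\bibitem{HY} B.~He, X.~Yuan, On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method, SIAM J. Numer. Anal. 50 (2012) 700--709.
\bibitem{QUIC} C.-J.~Hsieh, M.~A.~Sustik, I.~S.~Dhillon, P.~Ravikumar, QUIC: quadratic approximation for sparse inverse covariance estimation, J. Mach. Learn. Res. 15 (2014) 2911--2947.
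\bibitem{KJY} S.~Kang, X.~Jiang, H.~Yang, Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, arXiv:2503.20142.
\bibitem{LLS} Z.~Lin, R.~Liu, Z.~Su, Linearized alternating direction method with adaptive penalty for low-rank representation, NIPS 2011.
\bibitem{LXF} T.~Lu, H.~Xiao, Q.~Fang, A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions, arXiv:2611.35463.
\bibitem{NY} A.~S.~Nemirovski, D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{PG} G.~B.~Pereira, P.~J.~Goulart, A unified view of operator splitting and interior-point methods, arXiv:2611.31084.
\bibitem{Rolfs} B.~Rolfs, B.~Rajaratnam, D.~Guillot, I.~Wong, A.~Maleki, Iterative thresholding algorithm for sparse inverse covariance estimation, NIPS 2012.
\bibitem{SF} A.~Soleymani, G.~Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122.
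\bibitem{Tian} W.~Tian, H.~Yang, Z.~Lian, L.~Zhang, Y.~Peng, Machine learning-assisted high-dimensional matrix estimation, arXiv:2603.28346.
\bibitem{Super} P.~C.~N.~Verheijen, D.~Goswami, M.~Lazar, SuperADMM: solving quadratic programs faster with dynamic weighting ADMM, arXiv:2506.11608.
\bibitem{Xie} X.~Xie, J.~Wu, Z.~Zhong, G.~Liu, Z.~Lin, Differentiable linearized ADMM, ICML 2019; arXiv:1905.06179.
\bibitem{Xue} L.~Xue, S.~Ma, H.~Zou, Positive-definite $\ell_1$-penalized estimation of large covariance matrices, J. Amer. Statist. Assoc. 107 (2012) 1480--1491.
\bibitem{ZJ} A.~Zaupa, M.~Johansson, An adaptive multi-parameter ADMM algorithm for embedded MPC, arXiv:2609.12992.
\bibitem{PerC} Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation, arXiv:2612.18827.
\end{thebibliography}

\end{document}
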